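# The Penalty Parameter of a Random Network

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how large the penalty parameter in the network penalty method of Gamble, Conn and Pulleyblank must be on a random minimum cost flow problem. The networks have $n$ vertices and independent edges, with mean out-degree $d$, where $d\to\infty$ and $d=o(n)$. Costs are uniform on $[-1,1]$, capacities are independent and identically distributed in $(0,1]$, and demands are bounded. We show that, with high probability, either the problem is infeasible or the smallest exact parameter is asymptotic to an explicit function of $(\log n)/d$. If a fixed fraction of the demands is nonzero, then with high probability the parameter 3 suffices unless the problem is infeasible, whereas the worst case needs $n$. When $(\log n)/d$ has a limit in $(0,1)$, we also find the power of $n$ by which the minimizers of the penalty function violate the bounds, for parameters between 1 and the exact value.

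## 1. Introduction

Let $A$ be the vertex–edge incidence matrix of a directed graph $G$ with vertex set $V$, where $|V|=n$. The minimum cost network flow problem is

$$\text{(NFP)}\qquad \text{minimize } cx\quad\text{subject to } Ax=b,\quad 0\le x\le u.$$

The penalty methods of Conn [4] and Bartels [1] drop the bounds and minimize

$$\Phi_\alpha(x)=cx+\alpha\,\nu(x)\quad\text{subject to } Ax=b.$$

Here the *violation* $\nu(x)$ is the sum over all edges of the distance from $x_e$ to $[0,u_e]$. For a feasible problem there is a threshold $\bar\alpha$ above which this solves (NFP); see [4,8].

Gamble, Conn and Pulleyblank [7] turned this approach into a combinatorial algorithm. If $|c_e|\le C$ for all $e$, their bound on $\bar\alpha$ is $nC$. It can be attained on a directed cycle, and we know of no better bound for random networks. In their experiments on random networks, however, the best parameter was close to the smallest one that solved the problem in one run. It lay between $2C$ and $2.5C$ at every size tested. They gave no explanation for this.

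Our aim is to determine $\bar\alpha$ for random networks. Each ordered pair of distinct vertices is an edge with probability $p=d/n$. Costs are uniform on $[-1,1]$, capacities follow a fixed distribution on $(0,1]$, and all these choices are independent. The demands are fixed in advance, sum to zero, and satisfy $|b_v|\le B$ for a constant $B$. We assume throughout that $d\to\infty$ and $d=o(n)$, and put

$$\mu=\frac{\log n}{d}.$$

Let $M(\theta)=\mathrm E\,e^{\theta u_e}$. For $0\le t\le1$ and $\mu\ge0$ define

$$\psi(t,\theta)=1-\frac{1+t}{2}M(-\theta)-\frac{1-t}{2}M(\theta),\qquad I(t)=\sup_{\theta\ge0}\psi(t,\theta),$$

$$g(\mu)=\max\{k+2s:\ k\in\mathbb Z_{\ge0},\ 0\le s\le1,\ k+2I(s)\le\mu\}.$$

Each of the following holds *with high probability* (whp), that is, with probability tending to one.

i) Either (NFP) is infeasible or $\bar\alpha=(1+o(1))(1+g(\mu))$. For unit capacities and $\mu\le1$, we have $1+g(\mu)=1+\sqrt{\mu(4-\mu)}$.

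ii) If a fixed fraction of the demands is nonzero, then either (NFP) is infeasible or $\bar\alpha<3$. In contrast, if $b=0$ and $d=o(\log n)$, then $\bar\alpha\sim(\log n)/d$.

iii) Suppose that $\mu\to\mu_0\in(0,1)$ and $1<\alpha<1+g(\mu_0)$. Every minimizer of $\Phi_\alpha$ has violation $n^{\kappa+o(1)}$, where $\kappa=1-2I((\alpha-1)/2)/\mu_0$. Every basis at which the algorithm can terminate has violation at most $n^{\kappa+o(1)}$.

The difficulty is that $\bar\alpha$ depends on the most extreme dual variables. Frieze and Sorkin [5] bounded the order of the dual variables of the random assignment problem on the complete bipartite graph. For smooth likelihoods on random graphs, Chen, Fan, Ma and Wang [3] and Chen, Gao and Zhang [2] controlled every coordinate by deleting one vertex at a time. Their arguments use the curvature of the objective. They require $d$ to be a large multiple of $\log n$, and the sharp constants of [2] require $d/\log n\to\infty$.

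Our dual objective is piecewise linear, and we need sharp constants for $d$ of order $\log n$ and below. We keep the idea of deleting vertices, but replace curvature by a comparison of flows across one cut. This comparison is combined with a switching count of the kind used for random regular graphs [10].

Section 2 recalls the penalty method. Section 3 treats typical vertices, Section 4 contains the switching argument, and Section 5 treats atypical vertices. The threshold is found in Section 6, and smaller parameters are studied in Section 7. Section 8 returns to the experiments of [7].

An edge $(v,w)$ leaves $v$ and enters $w$, and $(Ax)_w$ is the net flow into $w$. Paths and degrees ignore directions. We write $\bar u=\mathrm E\,u_e$ and $\ell=d+\log n=(1+\mu)d$. Constants are fixed before $n\to\infty$, and inequalities are asserted for large $n$.

## 2. The Penalty Method

For $y\in\mathbb R^V$, the reduced cost of $e=(v,w)$ is $\bar c_e(y)=c_e+y_v-y_w$. A pair $(x,y)$ with $0\le x\le u$ is *complementary* if

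$$\bar c_e(y)>0\ \Rightarrow\ x_e=0,\qquad \bar c_e(y)<0\ \Rightarrow\ x_e=u_e.$$

If also $Ax=b$, then $y$ is an *optimal dual*. In that case the optimal value $z^*$ of (NFP) equals

$$D(y)=by+\sum_e u_e\min(\bar c_e(y),0).$$

We call $y$ *centred* if 0 is a median of its components. Adding a constant makes any $y$ centred.

The algorithm of [7] replaces $c_e$ by $c'_e=c_e-\alpha$ when $x_e<0$, and by $c'_e=c_e+\alpha$ when $x_e>u_e$. Elsewhere $c'_e=c_e$. A run ends at an unbounded ray or at a *terminal basis*, that is, a basis which is dual feasible for $c'$. (If $G$ is disconnected, bases use spanning forests.) A terminal basis need not minimize $\Phi_\alpha$. We use three simple facts.

(1) If $Ax=b$, then for every $y$,
$$\Phi_\alpha(x)\ge D(y)+\big(\alpha-\max_e|\bar c_e(y)|\big)\nu(x).$$

(2) If $x$ minimizes $\Phi_\alpha$ subject to $Ax=b$, let $\hat x$ be the nearest point to $x$ with $0\le\hat x\le u$. Then $(\hat x,y)$ is complementary for some $y$ with $\max_e|\bar c_e(y)|\le\alpha$.

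(3) If (NFP) is feasible and $x$ is the solution of a terminal basis, then $\Phi_\alpha(x)\le z^*$.

Statement (1) follows from $cx=by+\bar c(y)x$, and (2) is the subgradient optimality condition. Statement (3) is essentially Theorem 2 of [7]. Indeed, $c'$ is a subgradient of $\Phi_\alpha$ at $x$, and dual feasibility gives $c'(x^*-x)\ge0$ for an optimal flow $x^*$.

For a feasible problem define

$$\bar\alpha=\min\big\{\max_e|\bar c_e(y)|:\ y\text{ an optimal dual}\big\}.$$

If $\alpha>\bar\alpha$, then (1) and (3) show that $\Phi_\alpha$ is bounded below and that every terminal basis is optimal. One run therefore solves (NFP), from any starting basis and under any finite pivoting rule. If $\alpha<\bar\alpha$, then by (2) no minimizer of $\Phi_\alpha$ is feasible.

Reversing all edges and negating $b$ and $y$ preserves the reduced costs, the flows and the distribution of the network. We refer to this as *reversal*.

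## 3. Typical Vertices

Fix $\epsilon<1/4$ with $1/\epsilon$ an integer. Consider disjoint sets $S,T\subseteq V$ and an interval $Q\subseteq[-1,1]$ whose ends are multiples of $\epsilon$. A network on $V$ is *$a$-balanced* if, for all such $S,T,Q$, the total capacity of the edges from $S$ to $T$ with cost in $Q$ is within $an\sqrt d$ of $p\bar u|S||T||Q|/2$.

By Bernstein's inequality, each such condition with $a=4$ fails in $G$ with probability at most $2e^{-8n}$. There are $O(3^n)$ conditions, so $G$ is 4-balanced whp.

**Lemma 1** *In a 5-balanced network, let $(x,y)$ be complementary, with $y$ centred and $\|Ax\|_1\le n\sqrt d$. Then $O(n/\sqrt d)$ vertices have $|y_v|>\epsilon$.*

**Proof.** Let $S=\{v:y_v>\epsilon\}$ and $T=\{v:y_v\le0\}$, so that $|T|\ge n/2$. Edges entering $S$ with cost at most 0 are saturated. So are edges from $T$ to $S$ with cost in $(0,\epsilon]$. Edges leaving $S$ with positive cost are empty.

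The expected capacities entering and leaving $S$ with cost at most 0 are equal. Hence the net flow into $S$ is at least $d\bar u\epsilon|S|/4-15n\sqrt d$. It is also at most $n\sqrt d$, so $|S|\le64n/(\bar u\epsilon\sqrt d)$. Reversal deals with the vertices having $y_v<-\epsilon$. □

The next statement is routine. For earlier work on random flow problems see [9].

**Lemma 2** *If $\limsup\mu<1$, then (NFP) is feasible whp. If $\liminf\mu>1$ and a fixed positive fraction of the demands is nonzero, then it is infeasible whp.*

**Proof.** By Gale's theorem [6], (NFP) is feasible if the capacity entering every set $S$ is at least $\sum_{v\in S}b_v$. This sum is at most $Bs$, where $s=\min(|S|,n-|S|)$. For any $\theta>0$, the condition fails for a given $S$ with probability at most

$$\exp\big(\theta Bs-ps(n-s)(1-M(-\theta))\big).$$

There are at most $2(en/s)^s$ sets for each $s$. Choose $\theta$ large and $\xi$ small, so that $(1-\xi)(1-M(-\theta))>\limsup\mu$. Treating $s\le\xi n$ and $s>\xi n$ separately, we see that the total is $o(1)$.

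For the second claim we may assume, by reversal, that $\Omega(n)$ demands are positive. Each such vertex independently has no entering edge with probability $(1-p)^{n-1}\ge n^{-1+\Omega(1)}$. □

## 4. A Switching Argument

Lemma 1 leaves open the possibility that the few large dual variables cluster around some vertex. We now exclude this. Given $U\subseteq V$ and $y$, call an edge *exceptional* if it joins $U$ to a vertex $w\notin U$ with $|y_w|>3\epsilon$.

Fix $\eta,K>0$. Choose $u_0>0$ with $\Pr(u_e\ge u_0)\ge1/2$, and an integer $L\ge10K/(\eta u_0)$. Call $G$ *regular* if it is 4-balanced, has maximum degree at most $4\ell$, and satisfies

$$\sum_v\deg(v)^{2L}\le nd^{2L}\log d.$$

The Chernoff and Markov inequalities show that $G$ is regular whp.

**Lemma 3** *Let $d\le r=o(n)$ and $d|U|\le Kr$. Consider the event that*

i) *$G$ is regular and at most $Kr$ edges meet $U$, and*

ii) *some complementary pair $(x,y)$, with $y$ centred and $\|Ax-b\|_1\le Kr$, has more than $2\eta r$ exceptional edges.*

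*Conditionally on any outcome for the pairs inside $U$, this event has probability at most $e^{-\omega r}$. Here $\omega\to\infty$, uniformly in $U$ and in the outcome.*

**Proof.** Put $h=\lceil\eta r\rceil$. By reversal it suffices to bound the event $\mathcal E$ in which, moreover, at least $h$ exceptional edges have an outer end $w$ with $y_w>3\epsilon$. The proof has three parts. We first assign a reference solution to every network. We then attach new edges to the outer ends, and show that many of them touch the few vertices where the reference solution is large. Finally we show that this is unlikely.

*1. Reference solutions.* For any network $H$ on $V$, let $b^H$ be a demand vector feasible for $H$ which minimizes $\|b^H-b\|_1$. Let $(x^H,y^H)$ be an optimal pair for $b^H$, with $y^H$ centred. These choices are made by a fixed measurable rule. The zero flow shows that $\|b^H\|_1\le2Bn$.

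A *star* is a sequence of $L$ edges leaving one vertex, its *centre*. The heads of these edges are its *leaves*. A star is *spoiled* if its centre or one of its leaves lies in $W=\{v:|y^H_v|>\epsilon\}$.

Call $H$ *tame* if it is 5-balanced and $\sum_v\deg(v)^{2L}\le nd^{2L}\log^2d$. In that case $\sum_v\deg(v)^j\le nd^j\log^2d$ for $1\le j\le2L$. In particular, $H$ has at most $\Sigma=nd^L\log^2d$ stars.

By Lemma 1, a tame $H$ has $|W|\le\rho n$ with $\rho=O(d^{-1/2})$. By the Cauchy–Schwarz inequality, at most $\rho^{1/2}\Sigma$ stars have their centre in $W$. The number with a leaf in $W$ is at most

$$L\sum_{(w,z):\,z\in W}\deg(w)^{L-1}\le L\Big(\sum_{z\in W}\deg(z)\Big)^{1/2}\Big(\sum_w\deg(w)^{2L-1}\Big)^{1/2}\le L\rho^{1/4}\Sigma.$$

Thus a tame network has at most $d^{-1/9}\Sigma$ spoiled stars.

*2. Switchings.* A *switching* $\sigma$ consists of the following.

- A sequence of distinct ordered pairs $f_1,\dots,f_h$, where $f_i$ has one end in $U$ and its other end $w_i$ outside $U$.
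- Distinct vertices $z_{ij}\notin U\cup\{w_i\}$, for $1\le i\le h$ and $1\le j\le L$.

Let $Z$ be the set of the $hL$ pairs $(w_i,z_{ij})$. They form $h$ stars.

Call an edge *strong* if its cost is at most $-1/2$ and its capacity is at least $u_0$. Let $G_U$ be $G$ with all edges meeting $U$ deleted. Form $H(\sigma)$ from $G_U$ by placing on each pair of $Z$ a new independent edge, conditioned to be strong, which replaces any edge already there. Let $\mathcal A_\sigma$ be the set of tame networks which contain $Z$ and in which at least $u_0h/4$ of the stars of $\sigma$ are spoiled.

Suppose that $\mathcal E$ occurs, with witness $(x,y)$. Call $\sigma$ *admissible* if each $f_i$ is an edge of $G$, each $y_{w_i}>3\epsilon$, each $|y_{z_{ij}}|\le\epsilon$, and no pair of $Z$ is an edge of $G$. By Lemma 1 and regularity, there are $n-o(n)$ choices for each leaf. So there are at least $h!\,(n/2)^{hL}$ admissible switchings.

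We claim that $H=H(\sigma)$ lies in $\mathcal A_\sigma$ whenever $\sigma$ is admissible. It differs from $G$ in $o(n)$ edges, and the degree of any vertex $v$ is at most $(L+1)\deg_G(v)+1$. Hence $H$ is tame. Restricting $x$ to $G_U$ shows that $\|b^H-b\|_1\le3Kr$. Let

$$S=\{v:\ y_v-y^H_v>2\epsilon\}.$$

An edge $e$ of $G_U$ entering $S$ has $\bar c_e(y)<\bar c_e(y^H)$. So either $\bar c_e(y)<0$ or $\bar c_e(y^H)>0$, and in both cases $x_e\ge x^H_e$. Similarly, $x_e\le x_e^H$ if $e$ leaves $S$. The net flow into $S$ along $G_U$ is therefore at least as large for $x$ as for $x^H$. It follows that the net flow of $x^H$ out of $S$ along $Z$ is at most

$$Kr+\|Ax-b^H\|_1\le5Kr\le hLu_0/2.$$

An unspoiled star has its centre in $S$ and its leaves outside $S$. Its edges have $\bar c_e(y^H)\le-1/2+2\epsilon<0$, so it carries at least $Lu_0$ out of $S$. A spoiled star carries at most $L$ into $S$. If $h'$ stars are spoiled, then

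$$(h-h')Lu_0-h'L\le hLu_0/2.$$

Thus $h'\ge u_0h/4$, which proves the claim.

*3. Counting.* The network $H(\sigma)$ is independent of the edges meeting $U$. It is distributed as $G_U$ conditioned on every pair of $Z$ being a strong edge, an event of probability at least $(p/8)^{hL}$. Therefore

$$h!\,(n/2)^{hL}\Pr(\mathcal E)\le\sum_\sigma p^h\Pr\big(H(\sigma)\in\mathcal A_\sigma\big)\le p^h(8/p)^{hL}\,\mathrm E\,\big|\{\sigma:G_U\in\mathcal A_\sigma\}\big|.$$

In a tame network, a sequence of $h$ stars of which at least $u_0h/4$ are spoiled can be chosen in at most $2^h\Sigma^hd^{-u_0h/36}$ ways. Each $f_i$ can then be chosen in at most $2|U|$ ways. Using $h!\ge(h/e)^h$, we obtain

$$\Pr(\mathcal E)\le\Big(4e\,16^L\,\frac{d|U|}{h}\,d^{-u_0/36}\log^2d\Big)^h.$$

Since $d|U|/h\le K/\eta$, the expression in parentheses tends to zero. □

Fix $K_0\ge6$ and call a path *short* if it has at most $J=\lfloor K_0(1+\mu)\rfloor$ vertices. Note that $Jd\le K_0\ell$. The expected number of short paths is at most

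$$Jn(2d)^J=ne^{o(\ell)}.\tag{4}$$

**Lemma 4** *Whp the following holds for every centred optimal dual and every short path. If $U$ is the vertex set of the path, then at most $3\eta\ell$ edges are exceptional or lie inside $U$.*

**Proof.** Condition on the presence of a given short path. Its own edges number $o(\ell)$. The other edges meeting $U$ number at most $2K_0\ell$ in expectation. So, for a large enough $K$, more than $K\ell$ edges meet $U$ with probability at most $e^{-3\ell}$.

Also $J^2p\to0$, and more than $\eta\ell/2$ further edges lie inside $U$ with probability at most $(J^2p)^{\eta\ell/2}$. Apply Lemma 3 with $r=\ell$, and sum over all paths using (4). □

## 5. Atypical Vertices

We first record some properties of $I$ and $g$. As a supremum of affine functions, $I$ is convex and lower semicontinuous, and so it is continuous on $[0,1]$. We have $I(0)=0$ and $I(1)=1$. Also $I(t)>0$ for $t>0$, because $\partial_\theta\psi(t,0)=t\bar u$. Thus $I$ is strictly increasing and $I(t)\le t$. We set $I(t)=1$ for $t>1$, and write $I^{-1}$ for the inverse on $[0,1]$.

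It follows that $\mu\le g(\mu)\le\mu+2$, and that $g(\mu)=2I^{-1}(\mu/2)$ for $\mu\le1$. The function $g$ is continuous. Indeed, when a new integer $k$ becomes available at $\mu=k$, its value is $k$, which is at most $k-1+2I^{-1}(1/2)$.

Given $U$, a vertex $w\in U$ and $0\le t\le1$, put

$$X^+_w(t)=\sum_{\substack{e=(z,w),\ z\notin U\\ c_e\le t}}u_e\ -\sum_{\substack{e=(w,z),\ z\notin U\\ c_e\le-t}}u_e.$$

This would be the net flow into $w$ from outside $U$ if $y_w=t$ and $y=0$ outside $U$. Let $X^-_w(t)$ be the same quantity in the reversed network. Variables belonging to different vertices of $U$ are independent, and

$$\mathrm E\,e^{-\theta X^\pm_w(t)}\le\exp\big(-(n-|U|)\,p\,\psi(t,\theta)\big).\tag{5}$$

For a complementary pair $(x,y)$, let $q_w$ be the number of edges at $w$ which are exceptional or lie inside $U$. Then

$$y_w>t+3\epsilon\ \Rightarrow\ (Ax)_w\ge X^+_w(t)-q_w,\tag{6}$$

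$$y_w<t-3\epsilon\ \Rightarrow\ (Ax)_w\le X^+_w(t)+q_w.\tag{7}$$

To see this, ignore the $q_w$ edges, each of which causes an error of at most one. In (6), the entering edges of cost at most $t$ are saturated, and the leaving edges of cost above $-t$ are empty. In (7), the entering edges of cost above $t$ are empty, and the leaving edges of cost at most $-t$ are saturated. Reversal gives the corresponding statements for $X^-$.

The *weight* of a path is the sum of $I(|y_w|)$ over its vertices.

**Lemma 5** *Fix $\gamma>0$ and let $\tau=\tau(n)\ge0$. Whp, for every centred optimal dual, at most $ne^{-\tau d+\gamma\ell}$ short paths have weight at least $\tau$.*

**Proof.** Put $\gamma'=\gamma/(4K_0+2)$. Choose $\epsilon$ so that $I$ varies by at most $\gamma'$ on intervals of length $4\epsilon$. For each multiple $t$ of $\epsilon$ in $[0,1]$, choose $\theta_t\ge0$ with $\psi(t,\theta_t)\ge I(t)-\gamma'$, taking $\theta_0=0$. Then choose $\eta$ with $7\eta\max_t\theta_t\le\gamma'$, and assume the conclusion of Lemma 4.

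Take a short path of weight at least $\tau$, with vertex set $U$. Label each $w\in U$ with the sign of $y_w$ and with the largest grid point $t_w<|y_w|-3\epsilon$. If there is no such point, put $t_w=0$. By (6) and Lemma 4,

$$\sum_{w\in U}\psi(t_w,\theta_{t_w})\ge\tau-2\gamma'J,\qquad\sum_{w\in U}\theta_{t_w}X^\pm_w(t_w)\le(BJ+6\eta\ell)\max_t\theta_t\le\gamma'\ell.$$

Now fix a path and labels which satisfy the first inequality. The second inequality does not involve the edges of the path. By (5) and Markov's inequality, its probability is at most

$$\exp\big(\gamma'\ell-(\tau-2\gamma'J)d+J^2p\big)\le\exp\big(-\tau d+\gamma\ell/2+o(1)\big).$$

Each path has $e^{O(J)}=e^{o(\ell)}$ labellings. By (4), the expected number of labelled paths satisfying both inequalities is at most $n\exp(-\tau d+\gamma\ell/2+o(\ell))$. Markov's inequality completes the proof. □

For lower bounds we need paths of a special form. By reversal we assume from now on that at least half of the demands are nonnegative.

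**Lemma 6** *Suppose that $d=O(\log n)$. Fix $0<\gamma<1$, $0<t<s<1$ and $0<t'<s'<1$. Let $k=k(n)\ge0$ be an integer with*
$$\tau:=k+I(s)+I(s')\le(1-\gamma)\mu.$$
*There is a constant $\beta>0$ such that whp $G$ contains at least $n^{1-o(1)}e^{-\tau d}$ disjoint paths $a_0,a_1,\dots,a_k,a'$ with the following properties.*

i) *The edges $(a_i,a_{i-1})$ have cost at most $-1+\gamma$, and the edge $(a_k,a')$ has cost at least $1-\gamma$. No other edge joins two vertices of these paths, and their demands are nonnegative.*

ii) *For $i\ge1$, no other edge enters $a_i$, and at least $d/2$ other edges leave it.*

iii) *$X^+_{a_0}(t)\le-\beta d$ and $X^-_{a'}(t')\le-\beta d$, where $U$ is any union of these paths which contains the given one.*

**Proof.** Let $V_1$ be a set of $\lfloor n/d\rfloor$ vertices with nonnegative demands. Count the components of $G[V_1]$ which are paths as in i). Since $|V_1|p\to1$ and $k=o(\log n)$, their expected number is $|V_1|e^{-O(k+1)}=n^{1-o(1)}$.

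Two distinct overlapping copies cannot both occur. For two disjoint copies, the joint probability exceeds the product of the probabilities by a factor of at most $(1-p)^{-2(k+2)^2}=1+o(1)$. By Chebyshev's inequality, there are whp $n^{1-o(1)}$ such components.

Now expose the edges between $V_1$ and $V\setminus V_1$. The conditions in ii) and iii) are independent for different vertices. Condition ii) holds at a given vertex with probability at least $(1-p)^n/2$.

For iii) we use Cramér's change of measure. Write $X=X^+_{a_0}$ and let $\theta$ maximize $\psi(s,\cdot)$. This maximum is attained at some $\theta>0$, since $0<s<1$. Reweight the distribution in proportion to $e^{-\theta X(s)}$. The normalizing constant is $e^{-d(I(s)+o(1))}$, and the pairs of vertices remain independent.

Under the new distribution, $X(s)$ has mean $d\,\partial_\theta\psi(s,\theta)+o(d)=o(d)$. The difference $X(s)-X(t)$ has mean at least $2\beta d$, for some constant $\beta>0$. Both have variance $O(d)$. So, with new probability tending to one, $X(s)=o(d)$ and $X(t)\le-\beta d$. Undoing the reweighting gives

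$$\Pr(X(t)\le-\beta d)\ge e^{-d(I(s)+o(1))}.$$

The same argument applies to $a'$, and we keep the smaller value of $\beta$.

Thus the components satisfy ii) and iii) independently, each with probability at least $n^{-o(1)}e^{-\tau d}\ge n^{-1+\gamma-o(1)}$. The lemma follows from the Chernoff bound. □

## 6. The Exact Penalty Parameter

**Theorem 1** *Let $d\to\infty$ and $d=o(n)$, and let the demands be bounded. Whp, either (NFP) is infeasible or*
$$\bar\alpha=(1+o(1))\,(1+g(\mu)).$$

**Proof.** By passing to subsequences we may assume that $\mu\to\mu_0\in[0,\infty]$. We work on the event that (NFP) is feasible.

*Upper bound.* Let $y$ be an optimal dual which minimizes $\sum_v|y_v|$. It is centred. Call an edge *tight* if its reduced cost is zero. Along a tight edge, $y$ changes by at most 1.

If $y$ were positive throughout a component of the tight edges, we could lower it slightly on that component and keep it optimal. Hence every vertex with $y_v>0$ is joined by a tight path to a vertex with $y\le0$. The symmetric statement holds for $y_v<0$.

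Fix $0<\gamma\le1/2$ and put $\mu'=\mu+2\gamma(1+\mu)$. By Lemma 5, whp no short path has weight $\mu'$ or more.

Consider any edge, with ends $a$ and $a'$ such that $y_a\ge y_{a'}$. If $y_a>0$, write $y_a=k+s$, with $k$ an integer and $0<s\le1$. Follow a tight path from $a$ to a vertex with $y\le0$. On its first $k+1$ vertices, $y$ is at least $k+s,\ k-1+s,\dots,s$ respectively. These vertices form a path of weight at least $k+I(s)$ on which $y$ is positive. If $y_a\le0$, take $k=s=0$ and the empty path. Treat $-y_{a'}$ in the same way, obtaining $k'$, $s'$ and a path on which $y$ is negative.

The two paths are disjoint. If both are nonempty, join them by the given edge. All but at most two vertices of the resulting path contribute 1 to its weight. This path is short, since otherwise $J$ consecutive vertices would have weight at least $J-2>\mu'$. By convexity,

$$k+k'+2I\Big(\frac{s+s'}2\Big)\le k+k'+I(s)+I(s')<\mu'.$$

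Therefore $y_a-y_{a'}\le k+k'+s+s'\le g(\mu')$, and so $\bar\alpha\le1+g(\mu')$. Let $\gamma\to0$, using the continuity of $g$ if $\mu_0<\infty$, and $g(\mu)\sim\mu$ otherwise.

*Lower bound.* Let $y$ be any centred optimal dual. There are three cases.

1. $\mu_0=0$. By Lemma 1 and balance, some edge of cost at least $1-\epsilon$ has $|y|\le\epsilon$ at both ends. Its reduced cost is at least $1-3\epsilon$. This suffices, since $g(0)=0$.

In the other two cases we use one path from Lemma 6. It is short, so Lemma 4 applies to it. For $i\ge1$, the set $\{a_i,\dots,a_k\}$ has nonnegative demand and no entering edge. Hence every edge leaving one of $a_1,\dots,a_k$ is empty in every feasible flow, and so has nonnegative reduced cost. In particular,

$$y_{a_i}\ge y_{a_{i-1}}+1-\gamma\qquad(1\le i\le k).\tag{8}$$

2. $0<\mu_0<\infty$. By the continuity of $g$, we may choose $k$ and $0<s<1$ with $k+2I(s)<\mu_0$ and with $k+2s$ as close to $g(\mu_0)$ as we wish. Take $\gamma$ small, $s'=s$, $t=t'=s-\gamma$ and $\epsilon\le\gamma$. Take $\eta$ so small that $3\eta\ell\le\beta d/2$.

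If $y_{a_0}<t-3\epsilon$, then (7) gives $b_{a_0}\le-\beta d/2$, which is impossible. Thus $y_{a_0}\ge s-4\gamma$, and likewise $y_{a'}\le-s+4\gamma$. By (8), the edge $(a_k,a')$ has reduced cost at least
$$(k+1)(1-\gamma)+2(s-4\gamma).$$

3. $\mu_0=\infty$. Take $\gamma<1/4$, $k=\lfloor(1-2\gamma)\mu\rfloor$, $s=s'=1/2$, $t=t'=1/4$ and $\eta<\gamma/12$. Any $\lceil\gamma k\rceil$ of the vertices $a_1,\dots,a_k$ send at least $\gamma kd/2>3\eta\ell$ edges out of the path. One of these edges ends at a vertex with $|y|\le3\epsilon<1$.

Apply this to the first $\lceil\gamma k\rceil$ vertices. The edge found has nonnegative reduced cost, so its tail has $y\ge-2$. Now apply it to the last $\lceil\gamma k\rceil$ vertices. By (8), the edge found there has reduced cost at least $(1-3\gamma)k-O(1)$.

Letting $\epsilon$ and $\gamma$ tend to zero gives the lower bound in each case. □

Lemma 2 shows that nonzero demands rule out the sparse range, in which $g$ is large. Together with Theorem 1 this gives the following.

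**Corollary** *Suppose in addition that a fixed positive fraction of the demands is nonzero. Whp, either (NFP) is infeasible or*
$$\bar\alpha\le1+2I^{-1}(1/2)+o(1)<3.$$

For unit capacities $I(t)=1-\sqrt{1-t^2}$, and the constant is $1+\sqrt3$. For capacities uniform on $(0,1]$ it is approximately $2.87$. The same lemmas also locate the largest dual variable.

**Theorem 2** *If $\mu\to\mu_0\in(0,1)$, then whp (NFP) is feasible and every centred optimal dual satisfies*
$$\max_v|y_v|=I^{-1}(\mu_0)+o(1).$$

**Proof.** Feasibility follows from Lemma 2. Lemma 5, applied to one-vertex paths, gives $I(|y_v|)\le\mu_0+o(1)$ for all $v$. Conversely, let $I(s)<\mu_0$, and apply Lemma 6 with $k=0$ and $s'$ small. As in case 2 above, $y_{a_0}\ge s-4\gamma$ for arbitrarily small $\gamma$. □

## 7. Termination below the Threshold

We now ask how far from feasible the first run can end when $\alpha$ is too small.

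**Theorem 3** *Let $\mu\to\mu_0\in(0,1)$, and fix $\alpha>0$. If $\alpha<1$, then whp $\Phi_\alpha$ is unbounded below on $Ax=b$. If $1<\alpha<1+g(\mu_0)$, put*
$$\kappa=1-\frac{2}{\mu_0}\,I\Big(\frac{\alpha-1}{2}\Big).$$
*Then whp every terminal basis has violation at most $n^{\kappa+o(1)}$, and every minimizer of $\Phi_\alpha$ on $Ax=b$ has violation $n^{\kappa+o(1)}$.*

**Proof.** Whp (NFP) is feasible. If $\alpha<1$, take $\epsilon<1-\alpha$. The edges of cost at most $-1+\epsilon$ contain a directed cycle. Otherwise, splitting a topological order in half would contradict balance. Sending flow around this cycle decreases $\Phi_\alpha$ without bound.

Now let $1<\alpha<1+g(\mu_0)$. Minimizers exist, by (1) with $y=0$.

*Upper bound.* Minimizers satisfy $\Phi_\alpha(x)\le z^*$, and by (3) so do the solutions of terminal bases. Let $y$ be a centred optimal dual. By Theorem 2, $|y_v|\le1$ for all $v$. For small $\gamma>0$ put $\delta=\alpha-1-\gamma$ and

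$$\tilde y_v=\min_w\big(y_w+\delta\,\mathrm{dist}(v,w)\big),$$

where dist counts the edges of a shortest path. Then $-1\le\tilde y\le y$, and $\tilde y$ changes by at most $\delta$ along each edge. So $|\bar c_e(\tilde y)|\le\alpha-\gamma$ for all $e$, and (1) gives

$$\gamma\,\nu(x)\le D(y)-D(\tilde y).$$

If $\tilde y_v<y_v$, then $v$ is an end of a path with at most $2/\delta+1$ vertices whose end values differ by more than $\delta$. This path is short if $K_0$ is large enough. By convexity its weight is at least $2I(\delta/2)$. By Lemma 5 there are at most $2n\exp(-2dI(\delta/2)+\gamma\ell)$ such vertices $v$. Changing $y_v$ to $\tilde y_v$ alters $D$ by at most $2(B+\deg(v))=O(\log n)$. Letting $\gamma\to0$, we obtain $\nu(x)\le n^{\kappa+o(1)}$.

*Lower bound.* Choose $s>(\alpha-1)/2$ with $2I(s)<\mu_0$. Choose $\gamma$ so small that $1-\gamma+2(s-4\gamma)>\alpha$ and that

$$N=\big\lfloor n^{1-2I(s)/\mu_0-\gamma}\big\rfloor$$

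tends to infinity. Apply Lemma 6 with $k=0$, $s'=s$ and $t=t'=s-\gamma$, decreasing $\gamma$ if necessary. Let $U$ be the vertex set of $N$ of the resulting edges $(a_0,a')$.

Put $r=Nd$, and take $\epsilon\le\gamma$ and $\eta<\beta/3$. There are at most $n^{2N}=e^{O(r)}$ sets of $2N$ vertices. If the maximum degree is at most $4\ell$, each of them meets $O(r)$ edges. So, for a suitable $K$, whp the event ii) of Lemma 3 occurs for none of these sets.

Suppose that a minimizer $x$ has $\nu(x)\le N$. Take $(\hat x,y)$ from (2), with $y$ centred. Then $\|A\hat x-b\|_1\le2N$, so there are at most $2\eta Nd$ exceptional edges for $U$. By averaging, one of the $N$ edges $(a_0,a')$ has

$$q_w+|(A\hat x-b)_w|\le2\eta d+3$$

at both of its ends. Now (7) and its reversal give $y_{a_0}\ge s-4\gamma$ and $y_{a'}\le-s+4\gamma$. The reduced cost of $(a_0,a')$ exceeds $\alpha$, contrary to (2). Hence $\nu(x)>N$. Let $s\to(\alpha-1)/2$ and $\gamma\to0$. □

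## 8. Comparison with Computational Results

The networks in [7] had costs between $-100$ and $100$, from 100 to 700 vertices, and about five edges per vertex. Thus $\mu$ ranged only from $0.92$ to $1.31$. Near $\mu=1$, Theorem 1 gives a threshold slightly below 300 on this scale. The best parameters observed were between 200 and 250.

Table 1 of [7] shows the three regimes of Theorems 1 and 3. On its five problems the first run was always unbounded for $\alpha\le60$, and never for $\alpha\ge100$. As $\alpha$ increased further, the work left for the second run generally fell. For $\alpha\ge260$ no second run was needed.

This comparison is only qualitative. Our results are asymptotic and require $d\to\infty$, while the experiments had $d$ about 5, integer data, and an added spanning tree. We also prove nothing about the number of pivots. In particular, it remains open whether a parameter just above $\bar\alpha$ minimizes that number on random networks.

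## References

[1] R.H. Bartels, A Penalty Linear Programming Method Using Reduced-Gradient Basis-Exchange Techniques, *Linear Algebra Appl.* 29 (1980) 17–32

[2] P. Chen, C. Gao and A.Y. Zhang, Partial Recovery for Top-k Ranking: Optimality of MLE and Suboptimality of the Spectral Method, *Ann. Statist.* 50 (2022) 1618–1652

[3] Y. Chen, J. Fan, C. Ma and K. Wang, Spectral Method and Regularized MLE Are Both Optimal for Top-K Ranking, *Ann. Statist.* 47 (2019) 2204–2235

[4] A.R. Conn, Linear Programming via a Nondifferentiable Penalty Function, *SIAM J. Numer. Anal.* 13 (1976) 145–154

[5] A. Frieze and G.B. Sorkin, The Probabilistic Relationship between the Assignment and Asymmetric Traveling Salesman Problems, *SIAM J. Comput.* 36 (2007) 1435–1452

[6] D. Gale, A Theorem on Flows in Networks, *Pacific J. Math.* 7 (1957) 1073–1082

[7] A.B. Gamble, A.R. Conn and W.R. Pulleyblank, A Network Penalty Method, Research Report CS-87-25, University of Waterloo, 1987

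[8] S.-P. Han and O.L. Mangasarian, Exact Penalty Functions in Nonlinear Programming, *Mathematical Programming* 17 (1979) 251–269

[9] R.M. Karp, R. Motwani and N. Nisan, Probabilistic Analysis of Network Flow Algorithms, *Math. Oper. Res.* 18 (1993) 71–97

[10] N.C. Wormald, Models of Random Regular Graphs, in *Surveys in Combinatorics 1999*, Cambridge University Press, 1999, 239–298
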